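\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\ca}{\mathcal}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\erad}{\widehat{\mathrm{rad}}}
\newcommand{\gap}{\Delta_{\mathsf{hull}}}
\newcommand{\tO}{\widetilde O}

\title{Online Matrix Completion with Slates:\\ Minimax Regret with and without Hott Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online matrix completion with $M$ users, $N$ items and $T$ rounds, where each user is shown a slate of $S$ items per round and is credited with the best of them. For every fixed rank $r\ge2$ and every $2\le S\le N/4$, we determine the minimax per-user regret up to logarithmic factors. Our algorithms run in time polynomial in all parameters, including $r$, and need no incoherence, condition number or gap assumption. Let $\nu=N/(MS)$.
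1) With $r\le S$ \emph{hott items}, the minimax regret is $\min\{T,\,1+\sqrt T(\nu^{1/4}+\nu^{1/2})\}$. The optimal gap-dependent bound scales as $\sqrt\nu+\nu$, in place of the factor $NM^{-1/r}$ of Baby and Pal.
2) For arbitrary rank-$r$ matrices, it is $\min\{T,\,1+\sqrt T(S^{-\frac12-\frac2{r-1}}+\nu^{1/4}+\nu^{1/2})\}$.
We also show that the convexity in the hott items assumption is essential. If one only knows that some slate contains a best item of every user, the regret can be as large as $\sqrt T/\log^2M$.
\end{abstract}

\section{Introduction}

Online matrix completion \cite{JP,Sen} models a recommendation system that learns from many users at once. Its central question is how much a user gains from the presence of the others. When one item is recommended per round, this gain has a ceiling. Even if the item embeddings are known, each user's own preferences must be learned, which costs regret of order $\sqrt T$.

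Baby and Pal \cite{BP} introduced a setting in which the ceiling may disappear. They assume that the item embeddings lie in the convex hull of the origin and $r$ \emph{hott items}. In their second setting, each user is shown $r$ items per round and is credited with the best one. The hott items form a slate that is optimal for everybody. In principle, then, the population can find this slate without anyone learning their own preferences. Their algorithm \textsc{DeterminantElim} has regret $\tO(NM^{-1/r}\Delta_{\mathsf{det}}^{-1})$, up to two conditioning parameters, where $\Delta_{\mathsf{det}}$ is a gap between squared determinants. It takes time exponential in $r$. For $M=N$ the bound is of order $N^{1-1/r}$, so it says nothing in the regime $M=N\gg T^2$ when $r\ge2$.

This leaves three questions. How fast does the regret of a slate really fall with the number of users? Can that rate be reached efficiently? What is a slate worth when there are no hott items? We answer all three.

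\medskip\noindent\textbf{Techniques and Contributions:} The relevant parameter is $\nu=N/(MS)$, the number of items per displayed slot.
\begin{itemize}
\item With $r\le S$ hott items, Algorithm \textsc{HullElim} has regret $\tO(1+\sqrt T(\nu^{1/4}+\nu^{1/2}))$. It also has a gap-dependent bound that improves on \cite{BP} for every fixed $r\ge2$ (Theorem \ref{thm:hott}). Its running time is polynomial in $r$, which addresses the computational question left in \cite{BP}.
\item For any bounded rank-$r$ matrix and any $S\ge2$, Algorithm \textsc{SlateKernel} pays only the additional term $\sqrt T\,S^{-1/2-2/(r-1)}$ (Theorem \ref{thm:rank}).
\item Every one of these terms is necessary (Theorem \ref{thm:lower}). In particular, with hott items the regret keeps falling as $M^{-1/4}$ after $M$ exceeds $N$. It falls at most polylogarithmically if the convex hull assumption is weakened to one about best items (Theorem \ref{thm:weak}).
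\end{itemize}

\noindent\textbf{Technical Challenges:} Regret below $\sqrt T$ requires comparing items at accuracy below $T^{-1/2}$. At that scale a user's row cannot be estimated, so matrix completion is of no use. We instead estimate the geometry of the columns from inner products. Every user observes a few \emph{anchor} items to accuracy $T^{-1/2}$, and every other item receives $T/\nu$ observations in total. Inner products of small column differences are then known to within $\sqrt\nu/T$, and distances to within $\nu^{1/4}/\sqrt T$. This explains the fourth root.

Three obstacles remain. First, the anchors must be discovered, and a new direction may be faint for all users or strong for very few. We test for it at all scales. Second, the noise in the anchors exceeds the signal, so we regress with an independent copy of the anchors as an instrument. Third, when $S=r$ there is no spare slot, and exploring one item displaces another. We show that every hott item can be swapped into a good slate at little cost, so items that cannot be swapped in may be eliminated. Appendix \ref{app:related} discusses other related work and the origins of our tools.

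\section{Problem Formulation and Results}

\subsection{Formulation}

\noindent\textbf{Notations:} Let $[m]=\{1,\dots,m\}$. On $\mathbb R^M$ we use the \emph{normalized} inner product $\langle x,y\rangle=M^{-1}\sum_ux_uy_u$ and its norm $\|x\|$. The usual unnormalized norms are $|x|$ (Euclidean), $|x|_1$ and $|x|_\infty$. A \emph{weight vector} has nonnegative entries with sum at most $1$. The \emph{hull} of a set of vectors is the set of their combinations by weight vectors; it contains $0$. The notation $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ hides factors polynomial in $r$ and $\log(2MNT)$.

There is an unknown reward matrix $R\in\mathbb R^{M\times N}$ with columns $c_1,\dots,c_N$. In round $t\in[T]$, the algorithm uses the earlier rounds to choose a slate $\ca S_u(t)$ of $S$ distinct items for each user $u$. For each $j\in\ca S_u(t)$ it observes $R_{uj}$ plus noise. The noise variables are independent, centered and sub-Gaussian with variance proxy $1$, with laws depending only on $(u,j)$. A larger variance proxy is handled by rescaling. The regret, called simplified regret in \cite{BP}, is
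\[
\Reg=\frac1M\,\mathbb E\sum_{t\in[T]}\sum_{u\in[M]}\Big(\max_{j\in[N]}R_{uj}-\max_{j\in\ca S_u(t)}R_{uj}\Big).
\]
A slate with fewer than $S$ items is padded arbitrarily. The algorithm knows $M,N,T,S$ and $r\le N$. We work under one of two assumptions.

\begin{assumption}[\textbf{A1} Hott items]
$R\in[0,1]^{M\times N}$, and there is an unknown nonempty set $\ca A$ of at most $r$ items such that every column lies in the hull of $\{c_a\}_{a\in\ca A}$.
\end{assumption}

\begin{assumption}[\textbf{A2} Low rank]
$R\in[-1,1]^{M\times N}$ has rank at most $r$.
\end{assumption}

The hypotheses of \cite[Theorem 2]{BP} imply A1, and A1 implies A2.

\begin{defn}[Radius and hull gap]
For $\ca J\subseteq[N]$, let $\rad(\ca J)$ be the largest $\|\cdot\|$-distance from a column of $R$ to the hull of $\{c_q\}_{q\in\ca J}$. Let $\gap$ be the smallest radius of a nonempty set of at most $r$ items that, for some user, contains no best item.
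\end{defn}

\subsection{Main Results}

\begin{thm}\label{thm:hott}
Suppose A1 holds and $r\le S\le N$. Algorithm \ref{alg:hull} (\textsc{HullElim}) runs in time polynomial in $M,N,T,r$ and guarantees both
\[
\Reg=\tO\Big(1+\sqrt T\,(\nu^{1/4}+\nu^{1/2})\Big)
\quad\text{and}\quad
\Reg=\tO\Big(1+\frac{\sqrt\nu+\nu}{\gap}\Big).
\]
\end{thm}

\begin{rmk}\label{rmk:det}
In the setting of \cite[Theorem 2]{BP}, $R=UV^\top$ has rank $r=S$ and the rows of $U,V$ are weight vectors. Their bound is $\tO(1+NM^{-1/r}/(c_{\mathsf{avg}}c_{\max}\Delta_{\mathsf{det}}))$ for constant $r$, with conditioning parameters $c_{\mathsf{avg}},c_{\max}\le1$. Appendix \ref{app:assum} recalls the definitions and shows that $\gap\ge\frac12r^{-r/2}\Delta_{\mathsf{det}}\sqrt{c_{\mathsf{avg}}/c_{\max}}$. So Theorem \ref{thm:hott} replaces $NM^{-1/r}$ in their bound by $\sqrt{N/M}+N/M$. For $M=N$ this removes a factor $N^{1-1/r}$.
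\end{rmk}

\begin{thm}\label{thm:rank}
Suppose A2 holds, $r\ge2$ and $2\le S\le N$. Algorithm \ref{alg:kernel} (\textsc{SlateKernel}) runs in time polynomial in $M,N,T,r$ and guarantees
\[
\Reg=\tO\Big(1+\sqrt T\,\big(S^{-\frac12-\frac2{r-1}}+\nu^{1/4}+\nu^{1/2}\big)\Big).
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let the noise be standard Gaussian, $r\ge2$ and $N\ge4S$. There are an absolute constant $c>0$ and constants $c_r>0$ such that, for every algorithm:
\begin{enumerate}
\item[(a)] some $R$ satisfying A1 has $\Reg\ge c\min\{T,\,1+\sqrt T(\nu^{1/4}+\nu^{1/2})\}$;
\item[(b)] if $M\ge28$ and $0<\Delta\le1/12$, some $R$ satisfying A1 with $\gap\ge\Delta$ has $\Reg\ge c\min\{\Delta T,\,(\sqrt\nu+\nu)/\Delta\}$;
\item[(c)] some $R$ satisfying A2 has $\Reg\ge c_r\sqrt T\,S^{-\frac12-\frac2{r-1}}$;
\item[(d)] if $S<r$, some $R$ satisfying A1 has $\Reg\ge c_r\sqrt T$.
\end{enumerate}
\end{thm}

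\begin{rmk}
Since $\Reg\le2T$, these theorems give the two minimax rates in the abstract. They also show a threshold under A1 for fixed $r$. With $r-1$ slots, the regret is at least of order $\sqrt T$ however many users there are. With $r$ slots, it becomes polylogarithmic once $M$ is of order $NT^2$, and up to logarithms no smaller population suffices.
\end{rmk}

The hott items assumption is often motivated by one of its consequences: a few items include everyone's favorite. For slates, this consequence is much weaker than the assumption.

\begin{thm}\label{thm:weak}
Let the noise be standard Gaussian and $2\le S<N$. For every algorithm there is $R\in[0,1]^{M\times N}$ of rank at most $S+1$ such that some set of $S$ items contains a best item of every user, and yet $\Reg\ge c_S\sqrt T/\log^2(2M)$. Here $c_S>0$ depends only on $S$.
\end{thm}

\section{Algorithm \textsc{HullElim} and Analysis of $\Reg$ (Theorem \ref{thm:hott})}

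Both algorithms use a module, \textsc{ItemSketch}, that learns item embeddings without estimating user embeddings. The module and all omitted proofs are in Appendix \ref{app:proofs}. Throughout, $b=\lceil C_0r\log(2MNT)\rceil$ for a large absolute constant $C_0$, and $\kappa=\sqrt\nu+\nu$.

\begin{prop}\label{prop:sketch}
Suppose A2 holds. Let $\ca C\subseteq[N]$, $\eta\in[1/T,1]$, $k\in[N]$ and $\nu_k=N/(Mk)$. \textsc{ItemSketch}$(\ca C,\eta,k)$ runs in polynomial time and requests at most $k$ distinct items of $\ca C$ per user and round. With probability at least $1-(2MNT)^{-10}$, it stops within $O(b^2+b^8\eta^{-2}(\sqrt{\nu_k}+\nu_k))$ rounds and returns vectors $\phi_j\in\mathbb R^r$, $j\in\ca C$, such that:
\begin{enumerate}
\item[(i)] there is an $M\times r$ matrix $\Theta$, with columns in the column space of $R$, satisfying $\|\Theta y\|\le2|y|$ for all $y$ and $\|c_j-\Theta\phi_j\|\le\eta$ for all $j\in\ca C$;
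\item[(ii)] $|\sum_jx_j\phi_j|\le2\|\sum_jx_jc_j\|+\eta|x|_1$ for all $x\in\mathbb R^{\ca C}$.
\end{enumerate}
\end{prop}

The algorithm never learns $\Theta$. To pass from column norms to individual users, let $\lambda_u$ be the maximum of $|x_u|$ over all $x$ in the column space of $R$ with $\|x\|\le1$.

\begin{lemma}\label{lem:loss}
$M^{-1}\sum_u\lambda_u\le\sqrt{\mathrm{rank}(R)}$. If $R$ is nonnegative, then $\max_jR_{uj}-\max_{q\in\ca J}R_{uq}\le\lambda_u\,\rad(\ca J)$ for every user $u$ and nonempty $\ca J$.
\end{lemma}

For $\ca J\subseteq\ca C$, let $\erad(\ca J)$ be the largest $|\cdot|_\infty$-distance from a vector $\phi_j$, $j\in\ca C$, to the hull of $\{\phi_q\}_{q\in\ca J}$. It can be computed by linear programming. Put $\alpha=11r^3(1+\log N)$. In the next two lemmas, $\ca A\subseteq\ca C$ is an unknown set with $|\ca A|\le r$ and $\erad(\ca A)\le\epsilon$.

\begin{lemma}[Selection]\label{lem:select}
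Given $\epsilon$ and the vectors $\phi_j$, one can find in polynomial time a set $\ca J\subseteq\ca C$ with $|\ca J|\le r$ and $\erad(\ca J)\le\alpha\epsilon$.
\end{lemma}

\begin{lemma}[Swap]\label{lem:swap}
If $|\ca J|=r$, $\erad(\ca J)\le\rho$ and $a\in\ca A\setminus\ca J$, then some $q\in\ca J$ satisfies $\erad((\ca J\setminus\{q\})\cup\{a\})\le3\rho+2\epsilon$.
\end{lemma}

The algorithm keeps a set $\ca C$ of candidates. For each candidate $j$ it keeps a good set $\ca J_j$ containing $j$, which is displayed whenever $j$ has to be explored.

\begin{algorithm}[ht]
\caption{\textsc{HullElim} (Phased elimination of items that fit in no good slate)}\label{alg:hull}
\begin{algorithmic}[1]
\STATE Set $\ca C=[N]$, $k=S-r+1$, and $\ca J_j=\{j\}$ for all $j$.
\FOR{$\ell=1,\dots,\lfloor\log_2T\rfloor$}
\STATE Run \textsc{ItemSketch}$(\ca C,\eta,k)$ with $\eta=2^{-\ell}$. When it requests $j_1,j_2,\dots$ for a user in a round, show $\ca J_{j_1}\cup\{j_2,\dots\}$. When it requests nothing, show any $\ca J_j$ with $j\in\ca C$.
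\STATE Compute $\ca J$ by Lemma \ref{lem:select} with $\epsilon=2\eta$.
\STATE For each $j\in\ca C$, examine $\ca J\cup\{j\}$ and the sets obtained from it by deleting one item other than $j$. If one of them has size at most $r$ and $\erad\le10\alpha\eta$, make it the new $\ca J_j$. Otherwise mark $j$.
\STATE Remove the marked items from $\ca C$.
\ENDFOR
\STATE In any remaining rounds, show any $\ca J_j$ with $j\in\ca C$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Regret Analysis:} We may assume that all calls to \textsc{ItemSketch} succeed, since failures contribute $O(1)$ to the regret. Suppose $\ca A\subseteq\ca C$ at the start of a phase. By A1 and Proposition \ref{prop:sketch}(ii), $\erad(\ca A)\le2\eta$. Hence $\erad(\ca J)\le2\alpha\eta$. If $a\in\ca A$ and $|\ca J\cup\{a\}|\le r$, then $a$ is not marked. Otherwise Lemma \ref{lem:swap} provides a set with $\erad\le6\alpha\eta+4\eta$, and again $a$ is not marked. So the hott items always survive.

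Distance to a hull is convex and vanishes at $0$, so the maximum defining $\rad$ is attained at a hott item. Proposition \ref{prop:sketch}(i) therefore gives, for every surviving $j$,
\[
\rad(\ca J_j)\le2\sqrt r\,\erad(\ca J_j)+2\eta\le22\alpha\sqrt r\,\eta .
\]
Let $K_0=44\alpha\sqrt r$. Every slate shown in phase $\ell$ contains a set of at most $r$ items with radius at most $K_02^{-\ell}$. For $\ell=1$ this holds because all radii are at most $1$. After the last phase, the radius is at most $K_0/T$.

Since $k\ge S/r$, phase $\ell$ lasts $\tau_\ell=\tO(1+4^\ell\kappa)$ rounds. By Lemma \ref{lem:loss},
\[
\Reg\le O(1)+\sqrt r\,K_0\Big(1+\sum_{\ell\le\log_2T}2^{-\ell}\min\{T,\tau_\ell\}\Big).
\]
As $\min\{T,4^\ell\kappa\}\le2^\ell\sqrt{\kappa T}$, each summand is $\tO(1+\sqrt{\kappa T})$. This proves the first bound. A phase with $K_02^{-\ell}<\gap$ incurs no regret, and every other summand is $\tO(1+2^\ell\kappa)=\tO(1+\kappa/\gap)$. This proves the second bound. \qed

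\section{Algorithm \textsc{SlateKernel} and Guarantees without Hott Items (Theorem \ref{thm:rank})}

Without hott items no slate need be good for everyone, so we estimate each user's embedding as well. Half of the slots explore. The other half hold a list that is nearly optimal for \emph{every} embedding in the user's confidence region. The next lemma says how good a list of given length can be.

\begin{lemma}[Local kernel]\label{lem:kernel}
Let $r\ge2$, and let finitely many $v_j\in\mathbb R^r$ satisfy $|v_j|_\infty\le a$. Given $\widehat y\in\mathbb R^r$, $s>0$ and an integer $h\ge1$, one can find in polynomial time a set $\ca K$ of at most $h$ indices such that, whenever $|y-\widehat y|_\infty\le s$,
\[
\max_jy^\top v_j-\max_{j\in\ca K}y^\top v_j\le1024\,r\,a\,s\,h^{-2/(r-1)}.
\]
\end{lemma}

We also use a result of Awerbuch and Kleinberg \cite{AK}. In any finite subset of $\mathbb R^r$ one can find, in polynomial time, at most $r$ vectors such that every vector of the set is a linear combination of them with coefficients in $[-2,2]$. We call these vectors a \emph{spanner}. A slate cannot repeat an item, so we need many disjoint spanners to use all the exploring slots.

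\begin{algorithm}[ht]
\caption{\textsc{SlateKernel} (Shared item embeddings and personal lists)}\label{alg:kernel}
\begin{algorithmic}[1]
\STATE Set $k=\lfloor S/2\rfloor$, $m=1+\lfloor S/(4r)\rfloor$, $h=\lceil S/2\rceil-\lfloor S/4\rfloor$, and $\ca L_u=\emptyset$ for all $u$. In each round, user $u$ is shown $\ca L_u$ and at most $k$ items requested below.
\FOR{$\ell=0,1,\dots$}
\STATE Set $t=2^\ell\lceil\kappa\rceil$ and $\eta=\max\{1/T,\sqrt{\kappa/t}\}$. Run \textsc{ItemSketch}$([N],\eta,k)$.
\STATE For $i\in[m]$, let $\ca D_i$ index a spanner of $\{\phi_j:j\notin\ca D_1\cup\dots\cup\ca D_{i-1}\}$. Set $\ca D=\bigcup_{i\le m}\ca D_i$ and $\ca H=\bigcup_{i<m}\ca D_i$.
\STATE Spend at least $t$ rounds so that each user $u$ observes each item of $\ca D$ $t$ times. Let $z_u\in\mathbb R^{\ca D}$ hold the averages.
\STATE Let $\Phi$ have rows $\phi_j^\top$, $j\in\ca D$, and let $\Lambda=(\Phi^\top\Phi)^{-1/2}$, using the pseudoinverse. Set $v_j=\Lambda\phi_j$ and $\widehat y_u=\Lambda\Phi^\top z_u$.
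\STATE Apply Lemma \ref{lem:kernel} to $\{v_j\}_{j\notin\ca H}$, $\widehat y_u$, $s=\sqrt{b/t}$ and $h$, obtaining $\ca K_u$. Set $\ca L_u=\ca H\cup\ca K_u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Regret Analysis:} Since $|\ca H|\le\lfloor S/4\rfloor$, every slate has at most $S$ items. Fix a phase in which \textsc{ItemSketch} succeeds. The matrix $\Phi\Lambda$ has operator norm at most $1$. For $j\notin\ca H$, average the representations of $\phi_j$ in the $m$ spanners. This gives $\phi_j=\Phi^\top x$, where $x$ has at most $rm$ entries, each of size at most $2/m$. Hence
\[
|v_j|\le|x|\le2\sqrt{r/m}\le4r/\sqrt S .
\]
Let $\bar z_u=(R_{uj})_{j\in\ca D}$ and $y_u=\Lambda\Phi^\top\bar z_u$. Each coordinate of $\widehat y_u-y_u$ is sub-Gaussian with variance proxy $1/t$. So $|\widehat y_u-y_u|_\infty\le\sqrt{b/t}$ for all $u$, except with probability $2rMe^{-b/2}$.

By Proposition \ref{prop:sketch}(i), $R_{uj}=\theta_u^\top\phi_j+e_{uj}$, where $\theta_u$ is a row of $\Theta$ and $|e_{uj}|\le\lambda_u\eta$. For $j\notin\ca H$ we have $y_u^\top v_j=\theta_u^\top\phi_j+e_{u,\ca D}^\top\Phi\Lambda v_j$. Therefore
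\[
|R_{uj}-y_u^\top v_j|\le\lambda_u\eta+\sqrt{rm}\,\lambda_u\eta\cdot2\sqrt{r/m}\le3r\lambda_u\eta .
\]
If a best item of $u$ lies in $\ca H$, the new list $\ca L_u$ has no regret. Otherwise, Lemma \ref{lem:kernel} with $h\ge S/4$ bounds its regret per round by
\[
6r\lambda_u\eta+\tO\big(S^{-\frac12-\frac2{r-1}}\,t^{-1/2}\big).
\]
The phase lasts between $t$ and $\tO(t)$ rounds, because $k\ge S/3$ and $|\ca D|\le r+S/4$. So these lists are used only if $t\le T$, and then for $\tO(t)$ rounds. By Lemma \ref{lem:loss}, they contribute $\tO(1+\sqrt{\kappa T}+S^{-\frac12-\frac2{r-1}}\sqrt T)$ to $\Reg$. There are $O(\log(2T))$ phases. The first costs $\tO(\min\{T,1+\kappa\})\le\tO(1+\sqrt{\kappa T})$, and failures cost $O(1)$. \qed

\section{Conclusion and Future Works}

For slates of at least two items, the minimax regret of online matrix completion has a collaborative part, $\sqrt T(\nu^{1/4}+\nu^{1/2})$, and a personal part, $\sqrt T\,S^{-1/2-2/(r-1)}$. The personal part vanishes when the slate can hold all hott items. Our bounds are tight in $M,N,T,S$ up to logarithms. The powers of $r$ and of the logarithm are large, and we leave their optimal values open. Theorem \ref{thm:rank} needs a spare slot and does not cover $S=1$.

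\section*{Impact Statement}
These results are mathematical and use no user data.

\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AHV} P. Agarwal, S. Har-Peled, K. Varadarajan. Approximating extent measures of points. J. ACM, 2004.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization -- provably. STOC, 2012.
\bibitem{AG} L. Avena, A. Gaudilli\`ere. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723.
\bibitem{AK} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
\bibitem{BP} D. Baby, S. Pal. Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843, 2024.
\bibitem{BRRT} V. Bittorf, B. Recht, C. R\'e, J. Tropp. Factoring nonnegative matrices with linear programs. NeurIPS, 2012.
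\bibitem{BI} E. Bronshteyn, L. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.
\bibitem{Cai} C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. Ann. Statist., 2021.
\bibitem{CL} T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
\bibitem{CLV} S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. ICML, 2023.
\bibitem{Dud} R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
\bibitem{Ful} W. Fuller. \emph{Measurement Error Models}. Wiley, 1987.
\bibitem{IS} Y. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JP} P. Jain, S. Pal. Online low rank matrix completion. arXiv:2209.03997, 2022.
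\bibitem{Jed} Y. Jedra, W. R\'eveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
\bibitem{KS} A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NeurIPS, 2013.
\bibitem{Kve} B. Kveton, C. Szepesv\'ari, A. Rao, Z. Wen, Y. Abbasi-Yadkori, S. Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644, 2017.
\bibitem{Lee} C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesv\'ari. Context-lumpable stochastic bandits. NeurIPS, 2023.
\bibitem{LZ} C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
\bibitem{Min} G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
\bibitem{PSSJ} S. Pal, A. Suggala, K. Shanmugam, P. Jain. Optimal algorithms for latent bandits with cluster structure. AISTATS, 2023.
\bibitem{PV} R. Panigrahy, S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. J. Algorithms, 1998.
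\bibitem{RKJ} F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.
\bibitem{Sen} R. Sen, K. Shanmugam, M. Kocaoglu, A. Dimakis, S. Shakkottai. Contextual bandits with latent confounders: an NMF approach. AISTATS, 2017.
\bibitem{WY} Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.
\bibitem{ZZNL} H. Zhang, Z. Zhang, H. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.
\end{thebibliography}

\appendix

\section{Other Related Work}\label{app:related}

For single recommendations, near-optimal regret is known for rank one \cite{JP} and for clustered users \cite{PSSJ,Lee,LZ}. General low-rank rewards are studied in \cite{Lee,Jed}. By Theorem \ref{thm:lower}(d), no worst-case guarantee for single recommendations can fall below $\sqrt T$. The determinant method of \cite{BP} comes from \cite{Kve}, where the goal is to find the largest entry of the matrix. Ranked bandits \cite{RKJ} also credit the best item of a list, but compete with a $1-1/e$ fraction of the best common list.

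Recovering only the item factors from second moments is the subject of \cite{Cai,CLV,ZZNL}, under passive sampling. A fourth root already appears in the factor recovery bound of \cite{CLV}, which controls the average error over items. We need to control every item, since a hott item may be the only one with its direction.

\textsc{ItemSketch} combines several known ideas. Growing a set of fully observed columns by residual tests is from \cite{KS}. We count these columns with the determinant potential of linear bandits \cite{APS}. Using a repeated measurement as an instrument is classical \cite{Ful}, and sampling at many accuracy levels appears in \cite{Lee,LZ}.

Lemma \ref{lem:select} is a subroutine for separable nonnegative matrix factorization. The guarantees of \cite{AGKM,BRRT} assume well separated hott vectors, so we include a proof that does not, without optimizing its factor. It uses greedy covering as in \cite{PV}, a variant of the linear program of \cite{BRRT}, and the relation between principal minors and hitting times studied in \cite{AG}.

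The exponent in Lemma \ref{lem:kernel} is that of polytope approximation and $\epsilon$-kernels \cite{Dud,BI,AHV}. Our proof adapts that argument through Minty's parametrization \cite{Min}. The lower bounds use random sign mixtures \cite{IS} and moment matching \cite{CL,WY}.

\section{Missing Algorithmic Modules and Proofs}\label{app:proofs}

\subsection{The module \textsc{ItemSketch} (Proposition \ref{prop:sketch})}

Set $\delta=\eta/b$ and $\Gamma=b^4\delta^{-2}$. Let $n$ be the least element of $\{1,2,4,\dots\}$ with $n\ge\Gamma\sqrt{\nu_k}$, and let $L=\lceil\Gamma(1+\nu_k^{-1/2})\rceil$. Since $M\nu_k\ge1$,
\begin{equation}\label{eq:par}
\min\{n\sqrt M,\ L,\ \sqrt{nL}\}\ge\Gamma,\qquad n+\nu_kL=O\big(1+\Gamma(\sqrt{\nu_k}+\nu_k)\big).
\end{equation}
The \emph{levels} are $m=1,2,4,\dots,n$; there are at most $b$ of them. Put $t_m=3\sqrt{b/m}$ and $p_m=\min\{1,L/(mM)\}$. Let $\psi$ denote clipping to $[-4t_n,4t_n]$.

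For a set $\ca B$ of anchors, $C$ is the matrix with columns $c_a$, $a\in\ca B$. An \emph{anchor table} is an estimate of $C$ in which every entry is the average of $n$ fresh observations. Empty matrix products are zero. If any step of any of our algorithms is undefined, arbitrary slates are shown from then on; this happens only on the failure event.

\begin{algorithm}[ht]
\caption{\textsc{ItemSketch}$(\ca C,\eta,k)$}
\begin{algorithmic}[1]
\STATE Set $\ca B=\emptyset$.
\STATE \emph{Regression.} Collect anchor tables $Y,Y'$ and set $\widehat H=Y^\top Y'/M+\delta^2I$. For each $j\in\ca C$, draw $L$ users $u_1,\dots,u_L$ independently and uniformly, and obtain an observation $z_l$ of $R_{u_lj}$ for each $l$. With $Y_u$ the $u$-th row of $Y$, set $g_j=L^{-1}\sum_lz_lY_{u_l}$ and $w_j=\widehat H^{-1}g_j$.
\STATE \emph{Test.} Collect anchor tables $Z,Z'$. For each $j\in\ca C$ with $|w_j|\le2$ and each level $m$, select each user independently with probability $p_m$. A selected user observes item $j$ in two batches of size $m$, with averages $x,x'$. Set $X_{um}=x-(Zw_j)_u$ and $X'_{um}=x'-(Z'w_j)_u$. Summing over the users selected for $j$ at the level concerned, compute
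\[
W_m=\frac{t_m^2}{Mp_m}\sum_u\mathbf 1\{|X_{um}|\ge2t_m\},\qquad
W_0=\frac1{Mp_n}\sum_u\psi(X_{un})\psi(X'_{un}).
\]
Item $j$ \emph{passes} if $|w_j|\le2$ and all these statistics are at most $11\delta^2$.
\STATE If some item does not pass, add one such item to $\ca B$ and return to Line 2.
\STATE Let $\widetilde H=(\widehat H+\widehat H^\top)/2$. Let $Q$ hold its top $\min\{r,|\ca B|\}$ orthonormal eigenvectors, padded with zero columns to $r$ columns. Return $\phi_j=Q^\top\widetilde H^{1/2}w_j$.
\end{algorithmic}
\end{algorithm}

We use three standard estimates, each failing with probability at most $2e^{-b/2}$.
\begin{itemize}
\item A sub-Gaussian variable with variance proxy $v$ has size at most $\sqrt{bv}$.
\item A binomial variable with mean $\mu$ lies in $[\mu/2-b,\,2\mu+b]$.
\item (Bernstein.) If independent $\xi_l$ satisfy $\sum_l\mathbb E|\xi_l|^q\le q!\,v\,s^{q-2}$ for all integers $q\ge2$, then their sum is within $O(\sqrt{bv}+bs)$ of its mean.
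\end{itemize}
We apply these $O(b^3MN)$ times, each time conditionally on the earlier steps. For large $C_0$, the total failure probability is at most $(2MNT)^{-10}$. All claims below hold outside this failure event. The next two lemmas assume $|\ca B|\le b$, which we verify afterwards.

Let $H=C^\top C/M+\delta^2I$. Call item $j$ \emph{explained} if $\min_w(\|c_j-Cw\|^2+\delta^2|w|^2)\le\delta^2$.

\begin{lemma}[Regression]\label{lem:reg}
The matrix $H^{-1/2}\widehat HH^{-1/2}-I$ has operator norm at most $1/2$. Every explained item $j$ satisfies $|w_j|\le2$ and $\|c_j-Cw_j\|\le2\delta$.
\end{lemma}

\begin{proof}
Write $Y=C+E$ and $Y'=C+E'$. For fixed $a$ and $x$, both $\langle Ea,x\rangle$ and $\langle E'a,x\rangle$ have variance proxy $|a|^2\|x\|^2/(Mn)$. Let $a_i$ be the $i$-th column of $H^{-1/2}$ and let $f_i=Ya_i$. We have $|a_i|\le1/\delta$, $\|Ca_i\|\le1$ and $|Ca_i|_\infty\le\sqrt b/\delta$. The sub-Gaussian estimate gives $|Ea_i|_\infty\le\sqrt{b/n}/\delta$. Hence, using \eqref{eq:par},
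\begin{equation}\label{eq:f}
|f_i|_\infty\le\frac{2\sqrt b}\delta,\qquad
\frac{\|f_i\|^2}{\min\{Mn,L\}}\le\frac{2+2b/(n\delta^2)}{\min\{Mn,L\}}\le\frac2\Gamma+\frac{2b}{\delta^2\Gamma^2}\le\frac4\Gamma .
\end{equation}
Entry $(i,l)$ of the matrix in the statement is $\langle Ea_i,Ca_l\rangle+\langle f_i,E'a_l\rangle$. Both terms have variance proxy at most $4/(\Gamma\delta^2)=4b^{-4}$, the second conditionally on $Y$. So all entries are $O(b^{-3/2})$, and the operator norm is $O(b^{-1/2})\le1/2$.

Let $j$ be explained, with minimizer $w$ and residual $\rho=c_j-Cw$. Then $|w|\le1$, $\|\rho\|\le\delta$ and $C^\top\rho/M=\delta^2w$. Substituting $Y'w=c_j-\rho+E'w$ gives
\[
a_i^\top\widehat H(w_j-w)=\big(a_i^\top g_j-\langle f_i,c_j\rangle\big)+\langle Ea_i,\rho\rangle-\langle f_i,E'w\rangle .
\]
The last two terms have variance proxy at most $4/\Gamma$. Given $Y$, the first term is a centered average of the $L$ independent variables $z_lf_i(u_l)$. These satisfy $\mathbb E|z_lf_i(u_l)|^q\le q!\,O(1)^q\|f_i\|^2|f_i|_\infty^{q-2}$. By Bernstein's inequality and \eqref{eq:f}, the first term is $O(\sqrt{b/\Gamma}+b^{3/2}/(\delta\Gamma))$.

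All three terms are therefore $O(\delta b^{-3/2})$, so $|H^{-1/2}\widehat H(w_j-w)|=O(\delta/b)\le\delta/2$. By the first claim, $|H^{1/2}(w_j-w)|\le\delta$. Thus $|w_j-w|\le1$ and $\|C(w_j-w)\|\le\delta$.
\end{proof}

\begin{lemma}[Test]\label{lem:test}
Suppose $|w_j|\le2$ and let $\rho=c_j-Cw_j$. If $\|\rho\|\le2\delta$, then $j$ passes. If $j$ passes, then $\|\rho\|\le\eta/4$.
\end{lemma}

\begin{proof}
The variables $X_{um},X'_{um}$ are independent and identically distributed, with mean $\rho_u$ and variance proxy $1/m+4/n\le5/m$. Hence $|X_{um}-\rho_u|\le t_m$ for all selected users. Let $F(t)$ be the fraction of users with $|\rho_u|\ge t$. If $p_m<1$, then $t_m^2b/(Mp_m)=9b^2/L\le\delta^2$. If $p_m=1$, there is no selection error. In both cases, the binomial estimate and Markov's inequality give
\begin{equation}\label{eq:Wm}
\tfrac12t_m^2F(3t_m)-\delta^2\le W_m\le2t_m^2F(t_m)+\delta^2\le2\|\rho\|^2+\delta^2 .
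\end{equation}

Let $\bar\rho_u=\mathbb E\psi(X_{un})$, so that $\mathbb EW_0=\|\bar\rho\|^2$. Each user contributes an independent term of size at most $16t_n^2/(Mp_n)$ to $W_0$, and does so with probability $p_n$. Since $Mp_n=\min\{M,L/n\}$, Bernstein's inequality and \eqref{eq:par} give
\begin{equation}\label{eq:W0}
\big|W_0-\|\bar\rho\|^2\big|=O\Big(\frac{b^{3/2}}{\min\{n\sqrt M,\sqrt{nL}\}}+\frac{b^2}{\min\{nM,L\}}\Big)\le\delta^2 .
\end{equation}
If $|\rho_u|\le3t_n$, clipping acts only when the noise exceeds $t_n$. By Cauchy--Schwarz, $|\bar\rho_u-\rho_u|\le\sqrt{10}\,e^{-b/4}\le\delta$ in that case. Otherwise $|\bar\rho_u|\le4t_n\le\frac43|\rho_u|$. So $\|\bar\rho\|^2\le2\|\rho\|^2+2\delta^2$. The first claim now follows from \eqref{eq:Wm} and \eqref{eq:W0}.

Suppose $j$ passes. Then $\|\bar\rho\|^2\le12\delta^2$, and $t_m^2F(3t_m)\le24\delta^2$ for all levels. Users with $|\rho_u|\le3t_n$ contribute at most $2\|\bar\rho\|^2+2\delta^2\le26\delta^2$ to $\|\rho\|^2$. Since $|\rho|_\infty\le1+2\sqrt b\le t_1$, every other user has $3t_m\le|\rho_u|<3\sqrt2\,t_m$ for some level $m$. Each level contributes at most $18t_m^2F(3t_m)\le432\delta^2$. Hence $\|\rho\|^2=O(b\delta^2)\le\eta^2/16$.
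\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sketch}]
\emph{Number of anchors.} By Lemmas \ref{lem:reg} and \ref{lem:test}, explained items pass. Every anchor is explained, so none is added twice. On the column space of $R$, consider the operator $\Sigma x=\delta^2x+\sum_{a\in\ca B}\langle c_a,x\rangle c_a$. The ridge regression identity reads
\[
\min_w\big(\|c_j-Cw\|^2+\delta^2|w|^2\big)=\delta^2\langle c_j,\Sigma^{-1}c_j\rangle .
\]
So adding an unexplained item multiplies $\det\Sigma$ by $1+\langle c_j,\Sigma^{-1}c_j\rangle>2$. The eigenvalues of $\Sigma$ lie in $[\delta^2,\delta^2+N]$. By induction, $|\ca B|\le r\log_2(1+N/\delta^2)<b$ throughout.

\emph{Number of rounds.} The requests of Line 2, and those of Line 3, are fixed before that line makes any observation. Suppose a user has $q$ requests, with no item repeated more than $q'$ times. Sort them by item and deal them cyclically into $\max\{q',\lceil q/k\rceil\}$ rounds. Then each round has at most $k$ requests, all distinct.

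By the binomial estimate, Line 2 has $q'\le2n+2L/M+b$ and $q\le2nb+2NL/M+b$. Line 3 has $q'\le6n$ and $q\le2nb+\sum_m2m(2Np_m+b)=O(bn+bNL/M)$. Since $1/M\le\nu_k$, each line takes $O(b(n+\nu_kL))$ rounds. There are at most $b$ repetitions, so \eqref{eq:par} gives the stated bound.

\emph{Accuracy.} At the end, $|w_j|\le2$ and $\|c_j-Cw_j\|\le\eta/4$ for all $j\in\ca C$. Lemma \ref{lem:reg} gives $\frac12H\preceq\widetilde H\preceq\frac32H$, so $\|Cv\|^2\le2v^\top\widetilde Hv$ for all $v$. Take $\Theta=C\widetilde H^{-1/2}Q$. Then $\|\Theta y\|\le\sqrt2\,|y|$ and $\Theta\phi_j=CQQ^\top w_j$. As $C$ has rank at most $r$, all eigenvalues of $\widetilde H$ after the $r$-th are at most $\frac32\delta^2$. Hence $\|C(I-QQ^\top)w_j\|\le4\delta$, which proves (i). For (ii), put $w=\sum_jx_jw_j$. Then
\[
\Big|\sum_jx_j\phi_j\Big|\le(w^\top\widetilde Hw)^{1/2}\le2\|Cw\|+2\delta|w|\le2\Big\|\sum_jx_jc_j\Big\|+\Big(\frac\eta2+4\delta\Big)|x|_1 . \qedhere
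\]
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:loss}, \ref{lem:select} and \ref{lem:swap}}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Let $x^1,x^2,\dots$ be an orthonormal basis of the column space for $\langle\cdot,\cdot\rangle$. Then $\lambda_u^2=\sum_i(x^i_u)^2$, so $M^{-1}\sum_u\lambda_u^2=\mathrm{rank}(R)$. Cauchy--Schwarz gives the first claim. For any $j$, choose a weight vector $w$ on $\ca J$ with $\|c_j-\sum_qw_qc_q\|\le\rad(\ca J)$. Then $R_{uj}\le\sum_qw_qR_{uq}+\lambda_u\rad(\ca J)$. By nonnegativity, the sum is at most $\max_{q\in\ca J}R_{uq}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
All distances are in $|\cdot|_\infty$. We write $\ca J+i$ and $\ca J-q$ for insertion and deletion.

\emph{Step 1: a shortlist.} Put $\phi_0=0$. Say that $q\in\ca C\cup\{0\}$ \emph{dominates} $j\in\ca C$ if some probability vector $\mu$ on $\ca C\cup\{0\}$ has $\mu_q\ge1/(r+1)$ and $|\phi_j-\sum_i\mu_i\phi_i|_\infty\le\epsilon$. A linear program decides this. Every $j$ is dominated by an element of $\ca A\cup\{0\}$. So greedy set cover finds $\ca I\subseteq\ca C$, with $|\ca I|\le r(1+\log N)$, such that every $j$ is dominated by an element of $\ca I\cup\{0\}$. By convexity of the distance to the hull, $\erad(\ca I)\le\epsilon+\frac r{r+1}\erad(\ca I)$. Hence $\erad(\ca I)\le(r+1)\epsilon$. If $|\ca I|\le r$, return $\ca I$.

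\emph{Step 2: a Markov chain.} By linear programming, find an $\ca I\times\ca I$ matrix $K$ whose rows are weight vectors and which satisfies
\begin{equation}\label{eq:LP}
\Big|\phi_q-\sum_iK_{qi}\phi_i\Big|_\infty\le(r+2)\epsilon\quad(q\in\ca I),\qquad\sum_i\max_qK_{qi}\le r .
\end{equation}
To see that $K$ exists, let the rows of $P$ approximate $\ca I$ from $\ca A$ with error $\epsilon$. Let the rows of $P'$ approximate $\ca A$ from $\ca I$ with error $(r+1)\epsilon$. Then $K=PP'$ works, since $\max_qK_{qi}\le\sum_aP'_{ai}$. We view $K$ as a Markov chain that is killed with the missing probability.

For $\ca J\subseteq\ca I$, write $\ca J^c=\ca I\setminus\ca J$ and $D(\ca J)=\det(I-K_{\ca J^c\ca J^c})$, with $D(\ca I)=1$. Suppose $D(\ca J)\ne0$. By Perron--Frobenius, $K_{\ca J^c\ca J^c}$ and its principal submatrices have spectral radius below $1$. So $G=(I-K_{\ca J^c\ca J^c})^{-1}$ counts expected visits before the chain hits $\ca J$ or is killed. Let $h_{iq}$ be the probability that the chain started at $i$ first meets $\ca J$ at $q$, counting time zero. For $i\notin\ca J$, it equals $(GK_{\ca J^c\ca J})_{iq}$. The Schur complement formula gives
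\[
D(\ca J-q)=D(\ca J)\Big(1-\sum_iK_{qi}h_{iq}\Big),\qquad q\in\ca J .
\]
In particular $0\le D\le1$, by induction from $\ca I$. Since $\sum_qh_{iq}\le1$, condition \eqref{eq:LP} gives $\sum_{q,i}K_{qi}h_{iq}\le r$. Therefore
\begin{equation}\label{eq:minor}
\sum_{q\in\ca J}D(\ca J-q)\ge(|\ca J|-r)\,D(\ca J).
\end{equation}
This also holds trivially when $D(\ca J)=0$.

\emph{Step 3: local search.} Start from $\ca J=\ca I$. Repeatedly delete the item that leaves $D$ largest, until $|\ca J|=r$. By \eqref{eq:minor}, now $D(\ca J)\ge\binom{|\ca I|}r^{-1}$. Next, exchange one item for another whenever this more than doubles $D$. This happens at most $r\log_2|\ca I|$ times. At the end, Cramer's rule and \eqref{eq:minor} give, for $i\in\ca J^c$,
\[
G_{ii}=\frac{D(\ca J+i)}{D(\ca J)}\le\sum_{q\in\ca J+i}\frac{D(\ca J+i-q)}{D(\ca J)}\le2r+1 .
\]
By the Markov property $G_{i'i}\le G_{ii}$, so the rows of $G$ sum to at most $(2r+1)|\ca I|$. Stack the vectors as rows. By \eqref{eq:LP}, $\phi_{\ca J^c}=GK_{\ca J^c\ca J}\,\phi_{\ca J}+Ge$, where each row of $e$ has norm at most $(r+2)\epsilon$. The rows of $GK_{\ca J^c\ca J}$ are weight vectors. Hence
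\[
\erad(\ca J)\le(r+1)\epsilon+(2r+1)(r+2)|\ca I|\epsilon\le\alpha\epsilon . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
For each $a'\in\ca A-a$, choose a weight vector $w^{a'}$ on $\ca J$ that approximates $\phi_{a'}$ within $\rho$. Let $w^a$ be the point mass at $a$. A weight vector has at most one entry above $1/2$, and $|\ca A-a|<r$. So some $q\in\ca J$ has $w^{a'}_q\le1/2$ for all $a'\in\ca A$.

Approximate $\phi_q$ from $\ca A$ and substitute these weight vectors. We obtain a weight vector $\mu$ on $\ca J+a$ with $\mu_q\le1/2$ and $|\phi_q-\sum_i\mu_i\phi_i|_\infty\le\rho+\epsilon$. Dividing by $1-\mu_q$ shows that $\phi_q$ is within $2(\rho+\epsilon)$ of the hull indexed by $\ca J-q+a$. The same then holds for every point of the hull indexed by $\ca J$. The claim follows from the triangle inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kernel}}

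By scaling, assume $a=s=1$. Note that $(2r)^{2/(r-1)}\le16$. If $h<2r$, take one maximizer of $\widehat y^\top v_j$. Its loss is at most $2r\le32rh^{-2/(r-1)}$.

Otherwise let $g=\lfloor(h/2r)^{1/(r-1)}\rfloor\ge1$ and $\beta=|\widehat y|_\infty+1$. Consider pairs $(z,j)$ such that $|z-\widehat y|_\infty\le3$ and $j$ maximizes $z^\top v_j$. Divide $[-4,4]^{r-1}$ into $g^{r-1}$ closed cubes of side $8/g$. A \emph{class} consists of a coordinate $i$, a sign and a cube. The pair $(z,j)$ belongs to the class if $z_i=\pm\beta$ with that sign, and $z-\widehat y+v_j$ with coordinate $i$ deleted lies in that cube.

There are $2rg^{r-1}\le h$ classes. Choose one pair from each nonempty class and put its index in $\ca K$. For fixed $j$, membership is a system of linear constraints on $z$, so this takes polynomial time.

Let $y\ne0$ satisfy $|y-\widehat y|_\infty\le1$; the case $y=0$ is trivial. Then $\beta-2\le|y|_\infty\le\beta$. So $z=\beta y/|y|_\infty$ satisfies $|z-\widehat y|_\infty\le3$, and the loss at $y$ is at most the loss at $z$. With $j$ a maximizer for $z$, the pair $(z,j)$ belongs to some class. Let $(z',j')$ be the chosen pair of that class. Use the optimality of $j'$ for $z'$, then $z_i=z'_i$ and the inequality $4pq\le(p+q)^2$:
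\[
z^\top(v_j-v_{j'})\le(z-z')^\top(v_j-v_{j'})\le\frac14\sum_{l\ne i}\big((z+v_j)_l-(z'+v_{j'})_l\big)^2\le\frac{16r}{g^2}.
\]
Finally, $g\ge\frac12(h/2r)^{1/(r-1)}$, so $16r/g^2\le1024\,rh^{-2/(r-1)}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Parts (a) and (b):} Fix $0<\epsilon\le1/2$ and set
\[
T^*=\epsilon^{-2}\max\{\nu/12,\sqrt{\nu/24}\},\qquad T_0=\min\{T,\max\{1,\lfloor T^*\rfloor\}\}.
\]
We count regret only in the first $T_0$ rounds. Let $\mathbb Q$ be the law of these rounds when all means are $1/2$. Form $\lfloor N/2\rfloor$ disjoint pairs of items, and take the pair with the fewest expected observations under $\mathbb Q$. Let $m_u\le2T_0$ count the observations of this pair by user $u$. Then
\begin{equation}\label{eq:few}
\mathbb E_{\mathbb Q}\sum_um_u\le\frac{MST_0}{\lfloor N/2\rfloor}\le\min\Big\{\frac{MT_0}2,\frac{3T_0}\nu\Big\}.
\end{equation}

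Draw independent uniform signs $s_u$. Give user $u$ the means $\frac12+\epsilon s_u$ and $\frac12-\epsilon s_u$ on the pair, and $\frac12$ elsewhere. Every other column is the midpoint of these two, so A1 holds with two hott items. Let $\mathbb P$ be the resulting mixture law.

Center all observations at $1/2$. Let $Z_u$ be the sum of the observations of user $u$ on the first item of the pair, minus the sum on the second. Averaging the Gaussian likelihood ratio over the signs gives $d\mathbb P/d\mathbb Q=\prod_ue^{-\epsilon^2m_u/2}\cosh(\epsilon Z_u)$. Hence
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_u\mathbb E_{\mathbb Q}\big[\epsilon^2m_u/2-\log\cosh(\epsilon Z_u)\big].
\]
Under $\mathbb Q$, the running values of $Z_u^2-m_u$ and $Z_u^4-6m_uZ_u^2+3m_u^2$ are martingales. Therefore $\mathbb EZ_u^2=\mathbb Em_u$ and $\mathbb EZ_u^4\le6\,\mathbb E[m_uZ_u^2]\le12T_0\,\mathbb Em_u$. Now $\log\cosh x\ge\max\{0,\,x^2/2-x^4/12\}$, so \eqref{eq:few} gives
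\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\min\{\epsilon^2/2,\ \epsilon^4T_0\}\cdot3T_0/\nu .
\]

Let $X=\max\{0,\,1-\sum_um_u/(MT_0)\}\in[0,1]$. By \eqref{eq:few}, $\mathbb E_{\mathbb Q}X\ge1/2$. If $T_0\le T^*$, the divergence is at most $1/8$, and Pinsker's inequality gives $\mathbb E_{\mathbb P}X\ge1/4$. Otherwise $T_0=1$, so $X$ does not depend on the observations and the same bound holds. A slate that avoids the pair loses $\epsilon$. So the regret, averaged over the signs, is at least $\epsilon T_0/4$.

For (a), the choice $\epsilon=1/2$ gives regret at least $1/8$. The choice
\[
\epsilon=\min\big\{1/2,\ T^{-1/2}\max\{(\nu/12)^{1/2},(\nu/24)^{1/4}\}\big\}
\]
makes $T_0=T$ and gives the other two terms.

For (b), take $\epsilon=6\Delta$. With probability at least $1-2e^{-M/8}\ge15/16$, each sign occurs at least $M/4$ times. On that event, a set that misses either hott item has average loss at least $\epsilon/4$. Lemma \ref{lem:loss} then gives $\gap\ge\epsilon/(4\sqrt2)\ge\Delta$. The counted regret never exceeds $2\epsilon T_0$, so some sign vector in this event has regret at least $\epsilon T_0/8$. Since $T_0\ge\frac12\min\{T,T^*\}$, this proves (b).

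\medskip\noindent\textbf{Parts (c) and (d):} Let $x^1,\dots,x^D\in[-\epsilon,\epsilon]^N$ be rows such that, in $x^i$, item $i$ beats every other item by at least $g$. Draw the rows of $R$ independently and uniformly from these.

Fix a user $u$ and all other rows. If row $u$ is replaced by zero, the expected fraction of rounds in which item $i$ is missing from the slate of $u$ averages at least $1-S/D$ over $i\in[D]$. The divergence from this law to the law with row $x^i$ is at most $ST\epsilon^2/2$. By Pinsker's inequality, the average regret is at least
\[
gT\big(1-S/D-\epsilon\sqrt{ST}/2\big).
\]

For (c), let $D=2S$ and $\epsilon=1/(2\sqrt{ST})$. The unit sphere of $\mathbb R^r$ contains points $v_1,\dots,v_D$ at pairwise distance at least $\zeta=c'_rS^{-1/(r-1)}$, for a constant $c'_r\in(0,1]$. Put $x^i_j=\epsilon v_i^\top v_j$ for $j\le D$, and $x^i_j=0$ otherwise. Then $R$ has rank at most $r$, and we may take $g=\epsilon\zeta^2/2$. The regret is at least $gT/4$.

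For (d), let $D=S+1\le r$ and $g=\epsilon=1/(D\sqrt{ST})$. Put $x^i_j=\epsilon\mathbf 1\{j=i\}$. Then A1 holds with $\ca A=[D]$, and the regret is at least $gT/(2D)$. \qed

\section{Discussion on the Assumptions}\label{app:assum}

\subsection{The hull gap and the determinant gap (Remark \ref{rmk:det})}

In \cite{BP}, $c_{\max}=\det^2(V_{\ca A})$, and $c_{\mathsf{avg}}$ is the average of $\det^2(U_{\ca I})$ over sets $\ca I$ of $r$ users. The gap $\Delta_{\mathsf{det}}$ is $c_{\max}$ minus the largest value of $\det^2(V_{\ca A'})$ over sets $\ca A'\ne\ca A$ of $r$ items.

A set $\ca J$ that contains no best item of some user must miss some $a\in\ca A$. Write the columns in the basis of hott columns. If $j\notin\ca A$ has coefficient $p$ on $c_a$, then $p^2c_{\max}=\det^2(V_{\ca A-a+j})\le c_{\max}-\Delta_{\mathsf{det}}$. So every point in the hull indexed by $\ca J$ has coefficient at most $1-\Delta_{\mathsf{det}}/(2c_{\max})$ on $c_a$. Hence $\rad(\ca J)\ge d\,\Delta_{\mathsf{det}}/(2c_{\max})$, where $d$ is the distance from $c_a$ to the span of the other hott columns.

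All columns have norm at most $1$, so $d^2$ is at least the Gram determinant of the hott columns. By Cauchy--Binet, that determinant is $M^{-r}\binom Mrc_{\mathsf{avg}}c_{\max}\ge r^{-r}c_{\mathsf{avg}}c_{\max}$. This proves the inequality in Remark \ref{rmk:det}.

\subsection{A few best items are not enough (Proof of Theorem \ref{thm:weak})}

Let $D=S+1$. Choose an integer $k\le C_S\log(2M)$, with $C_S$ depending only on $S$, such that $M2^{-k}+k^{-2}\le1/(2D)$. Put $x=k^{-2}$.

\emph{Two laws with equal moments.} Let $t_i=(\cos(i\pi/k)-1)/2\in[-1,0]$ for $0\le i\le k$. Let $\omega_i$ be the Lagrange weights with $p(x)=\sum_i\omega_ip(t_i)$ for all polynomials $p$ of degree at most $k$. The sign of $\omega_i$ is $(-1)^i$. Taking $p(t)$ to be the $k$-th Chebyshev polynomial evaluated at $2t+1$ gives
\[
\sum_i|\omega_i|=\cosh\big(k\,\mathrm{arccosh}(1+2/k^2)\big)\le\cosh2<4 .
\]
Also $\sum_i\omega_i=1$, so the positive weights have sum $Z\le5/2$. Let $\mu_-$ put mass $\omega_i/Z$ on each $t_i$ with $\omega_i>0$. Let $\mu_+$ put mass $|\omega_i|/Z$ on each remaining $t_i$, and mass $1/Z\ge2/5$ on $x$. These are probability laws on $[-1,1]$ with the same first $k$ moments.

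Mix $\ca N(t/2,1)$ over $t\sim\mu_+$ and over $t\sim\mu_-$. Expand the two densities relative to $\ca N(0,1)$ in Hermite polynomials. The first $k$ terms agree, so the squared $L^2$ norm of the difference is at most $\sum_{l>k}4^{1-l}/l!$. The two mixtures are therefore within $2^{-k}$ in total variation.

\emph{The instances.} Draw $h\in[D]$ uniformly. Independently for each user, draw a uniform type $i_u\in[D]$. Then draw $\xi_u\sim\mu_-$ if $i_u=h$, and $\xi_u\sim\mu_+$ otherwise. Set
\[
R_{uj}=\frac12+\frac{\xi_u}{2\sqrt T}\mathbf 1\{j=i_u\}\quad(j\le D),\qquad R_{uj}=0\quad(j>D).
\]
The rank is at most $D$. Item $h$ never has reward above $1/2$. Since $D\ge3$, some other item always has reward $1/2$. So $[D]\setminus\{h\}$ contains a best item of every user.

\emph{The regret.} Give the algorithm $T$ observations of every entry in advance. The centered and rescaled averages $z_u\sim\ca N(\frac12\xi_ue_{i_u},I_D)$ are sufficient statistics, where $e_i$ is a standard basis vector. So each slate is a randomized function of $(z_u)_u$.

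Fix a user $u$ and a round $t$. Let $\mathbb Q$ be the law in which $z_u\sim\ca N(0,I_D)$ and all other users draw from $\mu_+$ whatever their type. For $i\ne h$, condition the true law on $h$, $i_u=i$ and $\xi_u=x$. The result is within $M2^{-k}+x\le1/(2D)$ of $\mathbb Q$ in total variation. On this event, a slate that misses $i$ loses at least $x/(2\sqrt T)$. Every slate misses some item of $[D]$. So the expected loss of user $u$ in round $t$ is at least
\[
\frac x{2\sqrt T}\cdot\frac2{5D}\cdot\frac1D\sum_{h}\sum_{i\ne h}\Big(\mathbb Q\big(i\notin\ca S_u(t)\big)-\frac1{2D}\Big)\ge\frac{x\,(D-1)}{10D^2\sqrt T}.
\]
Summing over rounds and averaging over users proves the theorem. \qed

\end{document}
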